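\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{^{\top}}
\newcommand{\s}{^{\star}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\prob}{\operatorname{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ncg}{N_{\mathrm{cg}}}

\begin{document}

\title[The failure probability of Kaczmarz-type methods]{On the optimal failure probability of Kaczmarz-type methods}
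\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy randomized Kaczmarz method converges linearly for every realization of its random choices. The randomized Kaczmarz method may need of order $\kappa^2\log(1/\rho)$ steps to reduce its failure probability to $\rho$, where $\kappa$ is the scaled condition number. In this paper, we ask how small the failure probability can be for a given amount of work. We first show that, for every consistent system, mixing the rows makes the confidence term additive: $O(\kappa^2\log(1/\varepsilon)+\log(1/\rho))$ steps give relative error $\varepsilon$. Our main result is that this term is unavoidable in the worst case, up to logarithmic factors, until the cost of the conjugate gradient method is reached. The lower bound concerns matrices $A$ with $m$ linearly independent unit rows, $m$ large. It holds for all adaptive randomized methods that access $A$ only through linear measurements of $AA^\top$, such as inner products of combinations of rows. For a fixed lower bound $\sigma\le 1/4$ on the singular values, a fixed $\varepsilon\le1/100$, and all $0\le\rho<1/4$, the optimal number of measurements is $\min\{m+\log(1/\rho),\,m^{4/3}\}$ up to a power of $\log m$.
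\end{abstract}

\maketitle

\section{Introduction}

The Kaczmarz method \cite{Kac} solves a consistent linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
by projecting the iterate onto one of the hyperplanes $\inn{a_i,x}=b_i$ at a time, where $a_1\T,\dots,a_m\T$ are the rows of $A$. Let $\kappa(A)=\nf{A}/\sigma_{\min}(A)$. Strohmer and Vershynin \cite{SV} proved that the \emph{randomized Kaczmarz} (RK) method reduces the expected squared error by the factor $1-\kappa(A)^{-2}$ per step. By Markov's inequality, RK attains relative error $\varepsilon$ with probability at least $1-\rho$ after
\begin{equation}\label{eq:RK}
\kappa(A)^2\big(2\log(1/\varepsilon)+\log(1/\rho)\big)
\end{equation}
steps. The \emph{greedy randomized Kaczmarz} (GRK) method of Bai and Wu \cite{BW} samples only among rows with a large residual. Su, Han, Zeng, and Xie \cite{SHZX} observed that every row available to GRK satisfies
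\begin{equation}\label{eq:greedy}
\frac{|\inn{a_i,x}-b_i|^2}{\nm{a_i}^2}\ge\frac{\nm{Ax-b}^2}{\nf{A}^2}.
\end{equation}
They concluded that GRK converges deterministically, and that the term $\log(1/\rho)$ disappears from its iteration complexity \cite[Section 2.2]{SHZX}. However, a step of GRK looks at $m$ residuals, while a step of RK looks at one. This raises the question of what certainty really costs: \emph{how small can the failure probability be for a given number of inner products?}

In this paper, we study this question in the following model. A Kaczmarz-type method started at $0$ generates vectors of the form $A\T y$. The inner product of two such vectors is a linear function of the Gram matrix $G=AA\T$. We call any number $\tr(MG)$, with $M$ symmetric, a \emph{measurement}. A \emph{solver with budget $N$} receives $b$ and a random seed, makes at most $N$ adaptively chosen measurements, and returns $y\in\R^m$. Its choices are arbitrary measurable functions of what it has seen, arithmetic is exact, and only measurements are counted. It \emph{fails} if
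\[
\nm{A\T y-x\s}>\varepsilon\nm{x\s},\qquad x\s=A^\dagger b .
\]
The model contains the cyclic, randomized, greedy, and block Kaczmarz methods, their momentum and accelerated variants \cite{SHZX,LS,LW}, and the conjugate gradient (CG) method for $Gy=b$. It does not contain methods that work with individual entries or columns of $A$.

We consider matrices with linearly independent unit rows and $\sigma_{\min}(A)\ge\sigma$. Their Gram matrices form the class
\[
\mathcal G(\sigma)=\{G:\ G_{ii}=1\text{ for all }i,\ G\succeq\sigma^2I\},
\]
and every member comes from a square matrix $A=G^{1/2}$. The \emph{failure probability} of a solver is the supremum, over $G\in\mathcal G(\sigma)$ and $b\neq0$, of the probability that it fails. Let $\rho\s(N)$ be the infimum of the failure probabilities of solvers with budget $N$, and put
\[
\kappa=\frac{\sqrt m}{\sigma},\qquad \Lambda=\log\frac{m}{\sigma\varepsilon},\qquad
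\Ncg=m\cdot\min\Big\{m,\ \big(\kappa\log(1/\varepsilon)\big)^{2/3}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,m_0>0$ such that the following holds for $m\ge m_0$, $0<\sigma\le1/4$, and $0<\varepsilon\le1/100$.
\begin{enumerate}
\item[(i)] If $N\ge Cm\Lambda^2/\sigma$, then $\rho\s(N)\le\exp(-cN)$.
\item[(ii)] If $N\le c\Ncg$, then $\rho\s(N)\ge\exp\big(-C(N+m\log^6m)\Lambda^5\big)$.
\item[(iii)] If $N\ge C\Ncg$, then $\rho\s(N)=0$, and this is attained by CG.
\end{enumerate}
\end{theorem}

Part (ii) is the main result, and part (iii) is classical. The threshold in (i) is, up to logarithms, the cost of accelerated RK at constant confidence \cite{LS,LW}. Between this threshold and the cost of CG, the best possible value of $\log(1/\rho)$ is thus $N$, up to a power of $\Lambda$. By comparison, \eqref{eq:RK} gives only $N/\kappa^2$. For fixed $\sigma$ and $\varepsilon$ we obtain the entire tradeoff.

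\begin{corollary}\label{cor:main}
Fix $0<\sigma\le1/4$ and $0<\varepsilon\le1/100$. For $m\ge m_0$ and $0\le\rho<1/4$, the least budget $N(\rho)$ of a solver with failure probability at most $\rho$ satisfies
\[
c'\min\Big\{m+\frac{\log(1/\rho)}{\log^{11}m},\ m^{4/3}\Big\}\le N(\rho)\le C'\min\big\{m+\log(1/\rho),\ m^{4/3}\big\},
\]
where $c',C'>0$ depend only on $\sigma$ and $\varepsilon$, and $\log(1/0)=\infty$.
\end{corollary}

Lower bounds for linear systems have mostly been proved in terms of matrix--vector products. See \cite{NY} for deterministic methods and \cite{BHSW,DEM,Sha} for randomized methods at constant confidence. These bounds are at most of the order of the dimension, and they charge a whole product for a single residual. Rabin \cite{Rab} counted scalar products, but for the exact solution. Sun and Ye \cite{SY} proved a polynomial gap between the cyclic and the random ordering, and asked whether a gap persists for all deterministic coordinate methods. Woodworth and Srebro \cite{WS} separated deterministic from randomized methods for finite sums, with components that are not single linear equations. Closest in spirit is the work of Gilbert, Ngo, Porat, Rudra, and Strauss \cite{GNPRS}, who showed that sparse recovery of a vector requires of order $\log(1/\rho)$ measurements, as long as this is below the dimension. The difficulty here is that the input has about $m^2/2$ dimensions, while a solution can be verified with only $m$ measurements. We are not aware of an earlier result on the optimal dependence on $\rho$ in this setting.

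The upper bound rests on a simple observation. The argument of \cite{SHZX} needs \eqref{eq:greedy} only up to a constant and only in a constant fraction of the steps, and a random combination of the rows provides this.

The lower bound has two parts. First, for every deterministic method we construct hard Gram matrices that have only a few outlying eigenvalues. These matrices depend on the method, so they do not directly constrain a randomized solver. Second, we construct one random positive semidefinite matrix that imitates \emph{any} such matrix on \emph{any} $t\ge m\log^6m$ measurements, with probability $\exp(-t\operatorname{polylog})$ (Theorem~\ref{thm:universal}). The exponent is governed by the number of measurements and not by the dimension of the input. This allows us to turn a very reliable solver into a deterministic one.

\subsection{Notations}
We write $\nm{\cdot}$ for the Euclidean and spectral norms, $\nf{\cdot}$ for the Frobenius norm, and $\sigma_{\min}(A)$ for the smallest nonzero singular value. The symmetric $m\times m$ matrices form the space $\Sy^m$, with $\inn{M,Z}=\tr(MZ)$. For a subspace $U\subseteq\R^m$, $\Sy(U)$ consists of the symmetric matrices with range in $U$. The orthogonal projectors onto $U$ and onto a subspace $\Q\subseteq\Sy^m$ are $P_U$ and $P_\Q$. We put $u\vee w=uw\T+wu\T$. The letters $c,C$ denote positive absolute constants that may change from line to line. In Sections 3 and 4, $m$ exceeds a sufficiently large absolute constant.

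For $G\succ0$, let $y\s=G^{-1}b$ and $\val(G)=b\T G^{-1}b=\nm{x\s}^2$. Failure depends only on $G$, $b$, and $y$, because $\nm{A\T y-x\s}^2=(y-y\s)\T G(y-y\s)$. Since $b\T y-\val(G)=\inn{x\s,A\T y-x\s}$, an output that does not fail satisfies
\begin{equation}\label{eq:value}
|b\T y-\val(G)|\le\varepsilon\val(G).
\end{equation}
For $G\in\mathcal G(\sigma)$ we have $\nm{G}\le m$, and hence $\val(G)\ge\nm{b}^2/m$.

\subsection{Organization}
Section 2 contains the methods and the upper bounds. Section 3 constructs hard systems for deterministic methods. Section 4 proves the lower bound on the failure probability, and Section 5 concludes.

\section{Randomized Kaczmarz method with mixed rows}

In this section, we prove the upper bounds. For $\gamma\in(0,1]$, we call a random vector $f\in\R^m$ \emph{$\gamma$-mixing} if
\begin{equation}\label{eq:mixing}
\E\inn{f,r}^2\le\nm{r}^2\quad\text{and}\quad\E|\inn{f,r}|\ge\gamma\nm{r}\qquad\text{for all }r\in\R^m .
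\end{equation}
A standard Gaussian vector is $\sqrt{2/\pi}$-mixing. Algorithm~\ref{alg:mix} belongs to the sketch-and-project family of Gower and Richt\'arik \cite{GR}, and for Gaussian $f$ it is their Gaussian Kaczmarz method. When started at $0$, it uses two measurements per step.

\begin{algorithm}[htpb]
\caption{Randomized Kaczmarz method with mixed rows}\label{alg:mix}
\begin{flushleft}
\textbf{Input:} $A$, $b$, a $\gamma$-mixing distribution, $x^{(0)}\in\R^n$, and $k=0$.
\begin{enumerate}
\item[1:] Draw $f$ independently of the past, and set $a=A\T f$.
\item[2:] If $a=0$, set $x^{(k+1)}=x^{(k)}$. Otherwise set
\[
x^{(k+1)}=x^{(k)}-\frac{\inn{a,x^{(k)}}-\inn{f,b}}{\nm{a}^2}\,a .
\]
\item[3:] Increase $k$ by one, and repeat from Step 1 until the budget is spent.
\end{enumerate}
\textbf{Output:} $x^{(k)}$.
\end{flushleft}
\end{algorithm}

\subsection{Iteration complexity}
The next theorem places no restriction on the shape or the rank of $A$.

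\begin{theorem}\label{thm:mix}
Suppose that \eqref{eq:system} is consistent and $A\ne0$, and let $x\s$ be the solution nearest to $x^{(0)}$. Let $\varepsilon,\rho\in(0,1)$. If
\[
k\ge\frac{16}{\gamma^2}\Big(\frac{64}{\gamma^4}\,\kappa(A)^2\log\frac1\varepsilon+\log\frac1\rho\Big),
\]
then Algorithm~\ref{alg:mix} satisfies $\nm{x^{(k)}-x\s}\le\varepsilon\nm{x^{(0)}-x\s}$ with probability at least $1-\rho$.
\end{theorem}

\begin{proof}
Let $r=Ax^{(k)}-b$. We call step $k$ \emph{good} if $|\inn{f,r}|\ge\gamma\nm{r}/2$ and $\nm{a}^2\le8\nf{A}^2/\gamma^2$. Given the past, the first condition has probability at least $\gamma^2/4$, by the Paley--Zygmund inequality. The second is violated with probability at most $\gamma^2/8$, because $\E\nm{a}^2\le\nf{A}^2$. So the step is good with conditional probability at least $\gamma^2/8$. If $n_k$ counts the good steps among the first $k$, then $\E e^{-n_k}\le(1-\gamma^2/16)^k$. Hence, for every $g$,
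\begin{equation}\label{eq:count}
\prob(n_k\le g)\le\exp(g-\gamma^2k/16).
\end{equation}
A step with $a\neq0$ decreases the squared error by $\inn{f,r}^2/\nm{a}^2$, so the error never increases. In a good step the decrease is at least $\gamma^4\nm{r}^2/(32\nf{A}^2)$, which is \eqref{eq:greedy} up to a constant. Since $x^{(k)}-x\s\in\operatorname{Range}(A\T)$, we have $\nm{r}\ge\sigma_{\min}(A)\nm{x^{(k)}-x\s}$. A good step therefore multiplies the squared error by at most $1-\gamma^4/(32\kappa(A)^2)$. It remains to take $g=64\gamma^{-4}\kappa(A)^2\log(1/\varepsilon)$ in \eqref{eq:count}.
\end{proof}

\begin{remark}
For RK, the product $\kappa(A)^2\log(1/\rho)$ in \eqref{eq:RK} cannot be removed. If $A=I$ and $b=e_1$, then RK misses the first row for $k$ steps with probability $(1-1/m)^k$. It thus needs at least $(m-1)\log(1/\rho)$ steps.
\end{remark}

\begin{remark}
Forming $A\T f$ for a Gaussian $f$ is free in our model but expensive in arithmetic. This can be avoided. Indyk \cite{Ind} constructed an explicit matrix $F$ with $m^{1+o(1)}$ rows, applicable to a vector in $m^{1+o(1)}$ operations, such that $\nm{r}\le\|Fr\|_1\le D\nm{r}$ for all $r\in\R^m$, where $D$ is an absolute constant. The little Grothendieck theorem \cite[Section 5]{Pis}, applied to $F\T:\ell_\infty\to\ell_2$, gives probabilities $p_j$ on the nonzero rows with $\sum_j(Fr)_j^2/p_j\le\frac\pi2D^2\nm{r}^2$. Put $\gamma=\sqrt{2/\pi}/D$. The vector that equals $\gamma F\T e_j/p_j$ with probability $p_j$ is then $\gamma$-mixing.

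With this choice, Algorithm~\ref{alg:mix} is the ordinary Kaczmarz method for $FAx=Fb$ with sampling probabilities $p_j$. Given $F$ and $p$, which depend only on $m$, the arithmetic cost is
\[
m^{1+o(1)}n+O\big(n\,(\kappa(A)^2\log(1/\varepsilon)+\log(1/\rho))\big).
\]
\end{remark}

\subsection{Momentum acceleration}
Momentum destroys the monotonicity used above. We therefore place Polyak's heavy ball method \cite{Pol} in an outer loop around regularized subproblems, in the manner of \cite{FGKS}, and verify every inner solution.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $s=\sigma/\sqrt2$, $\beta=(1-s)^2$, and $\eta=\varepsilon s^2\nm{b}/(2m)$. The matrix $B=I-(G+I)^{-1}$ has its spectrum in $[s^2,1]$, and $u\s:=B^{-1}b=y\s+b$. Starting from $u_{-1}=u_0=0$, set
\[
u_{k+1}=z_k+b+\beta(u_k-u_{k-1}),\qquad\text{where }\ \nm{(G+I)z_k-u_k}\le\eta .
\]
The errors $d_k=u_k-u\s$ satisfy $d_{k+1}=((1+\beta)I-B)d_k-\beta d_{k-1}+\zeta_k$ with $\nm{\zeta_k}\le\eta$. For each eigenvalue $\mu$ of $B$ we have $|1+\beta-\mu|\le2(1-s)$, so both characteristic roots have modulus $1-s$. The fundamental solution of the recurrence is thus bounded by $(k+1)(1-s)^k$, and
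\[
\nm{d_k}\le(2k+1)(1-s)^k\,\nm{b}/s^2+\eta/s^2 .
\]
After $k=O(\Lambda/\sigma)$ outer steps we have $\nm{d_k}\le\varepsilon\nm{b}/m$, and then $y=u_k-b$ does not fail. Moreover, $\nm{u_k}\le C\nm{b}/s^3$ throughout.

To find $z_k$, run Algorithm~\ref{alg:mix} with Gaussian $f$ on the system $[A,\ I]x=u_k$, starting at $0$ and keeping the iterate in the form $[A,\ I]\T z$. Test the residual after every $m$ steps. This costs three measurements per step on average. The matrix $[A,\ I]$ has squared Frobenius norm $2m$ and singular values at least $1$, so a call contains at most $Cm\Lambda$ good steps. The whole procedure therefore halts within $g=Cm\Lambda^2/\sigma$ good steps, and its output is correct whenever it halts. By \eqref{eq:count}, it has not halted after $\lfloor N/3\rfloor$ steps with probability at most $\exp(g-cN)$. This is at most $\exp(-cN/2)$ when $N\ge2g/c$.
\end{proof}

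\subsection{Deterministic convergence}
For completeness we recall the trace bound for CG; see \cite{AL,SW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
An iteration of CG for $Gy=b$ uses $m$ measurements, and $m$ iterations give $y\s$. After $k$ iterations the relative error is at most the maximum of $|p|$ on the spectrum of $G$, for any polynomial $p$ of degree at most $k$ with $p(0)=1$. Let $\ell=\lceil(\frac\kappa2\log\frac2\varepsilon)^{2/3}\rceil$. We may assume that $2\ell<m$. Since $\tr G=m$, fewer than $\ell$ eigenvalues $\mu$ exceed $m/\ell$. Multiply the corresponding factors $1-z/\mu$ by the normalized Chebyshev polynomial of degree $\ell$ for $[\sigma^2,m/\ell]$. The product has degree at most $2\ell$, and on the spectrum it is bounded by $2\exp(-2\ell^{3/2}/\kappa)\le\varepsilon$.
\end{proof}

\section{Hard systems for deterministic methods}

In this section, we show that a deterministic method cannot estimate $\val(G)$ with few measurements. For Section 4 it is essential that the hard matrices lie in the class
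\[
\mathcal K(\sigma,\ell)=\big\{G:\ G_{ii}=1\text{ for all }i,\ G\succeq2\sigma^2I,\ \text{at most $\ell$ eigenvalues of $G$ lie outside }[\tfrac12,\tfrac32]\big\}.
\]

\subsection{A correction operator}
We need the following inequality of Bandeira, Boedihardjo, and van Handel.

\begin{lemma}[\cite{BBH}, Corollary 2.2, Lemma 2.5, and Remark 2.6]\label{lem:BBH}
Let $X=\sum_iz_iX_i$, where the $z_i$ are independent standard Gaussian variables and the $X_i$ are fixed matrices with at most $d\ge2$ rows and columns. Put
\[
s(X)^2=\max\{\nm{\E X\T X},\nm{\E XX\T}\},\qquad v(X)=\max_{\nm{u}=1}\Big\|\sum_iu_iX_i\Big\|_F .
\]
Then $\E\nm{X}\le C\big(s(X)+v(X)\log^{3/2}d\big)$.
\end{lemma}

The next lemma replaces a random matrix of low rank by one that has the same measurements and a small spectral norm. Its determinant potential is a regularized form of the one behind Lewis's change of density \cite{Lew} and operator scaling \cite{Gur}.

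\begin{lemma}\label{lem:R}
Let $U\subseteq\R^m$ and $\Q\subseteq\Sy^m$ be subspaces with $\dim\Q\le t$, and let $\tau\ge\log^6m$. There are a subspace $V\subseteq U$ with $\dim U-\dim V\le t/\tau$ and a linear map $R:\Sy(V)\to\Sy(U)$ with the following properties.
\begin{enumerate}
\item[(a)] $Z-R(Z)\perp\Q$ and $\nf{R(Z)}\le\nf{Z}$ for all $Z\in\Sy(V)$.
\item[(b)] For $w\in V$ and $\xi\in\R^m$, the linear map $x\mapsto R(w\vee x)\xi$ on $V$ has Frobenius norm at most $2\sqrt\tau\,\nm{w}\nm{\xi}$.
\item[(c)] Let $g_1,h_1,\dots,g_r,h_r$, with $r\le m^4$, be independent centered Gaussian vectors with covariances $\preceq P_V$. Let $Z=\sum_ig_i\vee h_i$ or $Z=\sum_i(g_ig_i\T-\E g_ig_i\T)$. Then $\E\nm{R(Z)}\le C(\tau+\sqrt{r\tau})$. If $r=1$, then also $\E\nf{R(Z)}^2\le4t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $\Q$ by $\{P_UMP_U:M\in\Q\}$ and regard all matrices as operators on $U$. If this space is zero, take $V=U$ and $R=0$. Otherwise let $(M_s)$ be a basis of it. For $0\prec D\preceq I$, let $\Gamma(D)$ be the Gram matrix of the family $\hat M_s=D^{1/2}M_sD^{1/2}$, and put
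\[
\Phi(D)=\tfrac12\log\det\Gamma(D)+\tau\tr D^{-1}.
\]
Since $\Gamma(D)\succeq\lambda_{\min}(D)^2\Gamma(I)$, we have $\Phi(D)\to\infty$ as $\lambda_{\min}(D)\to0$. Thus $\Phi$ has a minimizer $D$. A change of basis alters $\Phi$ by a constant, so we may assume that the $\hat M_s$ are orthonormal at this $D$.

Put $S=\sum_s\hat M_s^2$ and $V=\ker(I-D)$. The derivative of $\Phi$ in the direction $D^{1/2}XD^{1/2}$ is $\tr((S-\tau D^{-1})X)$. Every $X\preceq0$ gives a feasible direction, so $S\preceq\tau D^{-1}$. The choice $X=I-P_V$ is also feasible, and it gives $\tau(\dim U-\dim V)\le\tr S\le t$.

Define
\[
L_s=P_V\hat M_sP_V,\qquad K_s=D^{1/2}\hat M_sD^{1/2},\qquad R(Z)=\sum_s\inn{L_s,Z}K_s .
\]
Both families are images of an orthonormal family under a contraction, so their Gram matrices are $\preceq I$. Moreover,
\begin{equation}\label{eq:marg}
\sum_sL_s^2\preceq P_VSP_V\preceq\tau I,\qquad\sum_sK_s^2\preceq D^{1/2}SD^{1/2}\preceq\tau I .
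\end{equation}
For $Z\in\Sy(V)$ we have $\inn{L_s,Z}=\inn{M_s,Z}$, and $\inn{M_s,K_{s'}}=\delta_{ss'}$. This proves (a). The map in (b) is the product of $x\mapsto(\inn{L_s,w\vee x})_s$, which has norm at most $2\nm{w}$, and the matrix with columns $K_s\xi$, which has Frobenius norm at most $\sqrt\tau\nm{\xi}$. This proves (b).

For (c), note that if $g'$ is an independent copy of $g$, then
\[
gg\T-g'g'^{\top}=\frac{g+g'}{\sqrt2}\vee\frac{g-g'}{\sqrt2},
\]
and the two factors are independent copies of $g$. By Jensen's inequality it is thus enough to treat $Z=\sum_ig_i\vee h_i$. Adding independent Gaussian vectors and using Jensen's inequality again, we may take all covariances equal to $P_V$. Then $R(Z)=2X$ with $X=\sum_{i,s}(g_i\T L_sh_i)K_s$. For $r=1$ we get $\E\nf{X}^2\le\sum_s\nf{L_s}^2\le t$.

Given the $g_i$, the matrix $X$ is Gaussian, with $s(X)=\nm{Y}$ and $v(X)\le\nm{Y'}$, where
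\[
Y=\sum_{i,s}e_i\otimes L_sg_i\otimes K_s,\qquad Y'=\sum_{i,s}(e_i\otimes L_sg_i)\,e_s\T .
\]
These are Gaussian matrices as functions of the $g_i$. By \eqref{eq:marg} and the bounds on the Gram matrices, $v(Y)\le\sqrt\tau$, $v(Y')\le\sqrt\tau$, and $s(Y')^2\le\max\{r,\tau\}$. Also,
\[
\E Y\T Y=r\sum_{s,s'}\inn{L_s,L_{s'}}K_sK_{s'}\preceq r\tau I,\qquad
\E YY\T=I_r\otimes\Big(\sum_sL_s\otimes K_s\Big)^2\preceq\tau^2I,
\]
where the last step uses $\pm2L_s\otimes K_s\preceq L_s^2\otimes I+I\otimes K_s^2$. All dimensions are at most $m^6$, and $\log^{3/2}m\le\tau^{1/4}$. Lemma~\ref{lem:BBH} therefore gives $\E\nm{Y}\le C(\tau+\sqrt{r\tau})$ and $\E\nm{Y'}\le C(\sqrt r+\tau^{3/4})$. One more application gives
\[
\E\nm{X}\le C\big(\E\nm{Y}+\tau^{1/4}\E\nm{Y'}\big)\le C(\tau+\sqrt{r\tau}).\qedhere
\]
\end{proof}

\subsection{The construction}
As in the classical resisting oracle \cite{NY}, we build a tridiagonal matrix one row at a time. Here each new row has to be invisible to all earlier measurements, of which there may be many more than $m$. Lemma~\ref{lem:R} provides the necessary corrections. To keep them from accumulating, we freeze the directions in which they have become large, a device familiar from discrepancy theory \cite{LM}. From now on, $q=\lfloor m/10\rfloor$.

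\begin{proposition}\label{prop:adv}
There is an absolute constant $c_1>0$ with the following property. Let $\ell\ge\log^6m$, $\lambda\ge1$, and $\lambda\ell\le c_1m$. Let $J$ be a symmetric tridiagonal $\ell\times\ell$ matrix with entries in $[-\lambda,\lambda]$, and let $J_j$ be its leading $j\times j$ block. For every deterministic rule for choosing measurements, there are vectors $b=w_1,\dots,w_\ell$ and matrices $G_1,\dots,G_\ell$ with unit diagonal such that, with $W_j=[w_1,\dots,w_j]$,
\begin{equation}\label{eq:form}
G_j=B_j+W_j(J_j-I)W_j\T,\qquad\nm{B_j-I}\le\tfrac12,\qquad W_j\T B_j^{-1}W_j=I
\end{equation}
for some $B_j\in\Sy^m$. Moreover, for $k\ge j$, the first $jq$ measurements and their values are the same on $(G_j,b)$ and on $(G_k,b)$.
\end{proposition}

\begin{proof}
Let $G_0=B_0=I$. Let $\Q_j$ be spanned by the diagonal matrices and the first $jq$ measurement matrices used on $(G_j,b)$. Note that $\Q_0$ does not involve $b$. We will ensure that
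\begin{equation}\label{eq:invisible}
G_{j+1}-G_j\perp\Q_j .
\end{equation}
Then the spaces $\Q_j$ increase, all diagonal entries equal one, and the last assertion follows. We have $\dim\Q_j\le t:=m\ell$, and we put $\tau=10\ell$.

Stage $j$ produces $w_j$ and $B_j$, together with subspaces $V_j\subseteq U_j$ and a map $R_j$. Besides \eqref{eq:form}, we maintain three properties.
\begin{enumerate}
\item[(P1)] The vector $\xi_i=B_j^{-1}w_i$ does not depend on $j\ge i$.
\item[(P2)] $I-B_j=E_0+E_1+E_2$, where the $E_i$ are symmetric, $\nm{E_i}\le1/6$, and $\sum_i\nf{E_i}^2\le C_2\lambda j$.
\item[(P3)] If $j\ge1$, then $w_j\in V_j$, and for $h\sim N(0,P_{V_j}/m)$ both $\E\nm{R_j(w_j\vee h)}$ and $\E\nf{R_j(w_j\vee h)}^2$ are at most $C_1\ell/m$.
\end{enumerate}
The absolute constants are chosen in the order $C_1,C_2,c_1$. By \eqref{eq:form}, we have $\inn{w_i,\xi_k}=\delta_{ik}$, $\nm{w_i}^2\le3/2$, and $\nm{\xi_i}^2\le2$. We now describe stage $j+1$.

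\emph{Step 1: the subspaces.} Let $U_{j+1}$ be the orthogonal complement of $\xi_1,\dots,\xi_j$ and of all eigenvectors of $E_0,E_1,E_2$ whose eigenvalues exceed $1/12$ in modulus. Its codimension is at most $\ell+144C_2\lambda\ell\le m/10$. Lemma~\ref{lem:R}, applied to $U_{j+1}$ and $\Q_j$, gives a subspace $V_{j+1}$ of codimension at most $m/5$ in $\R^m$ and a map $R_{j+1}$.

\emph{Step 2: the off-diagonal entry.} If $j=0$, let $\mathcal Y=V_1$, $g\sim N(0,P_{\mathcal Y}/m)$, and $F=0$. If $j\ge1$, define for $x\in V_j$
\[
\Delta(x)=w_j\vee x-R_j(w_j\vee x),\qquad\Theta x=R_j(w_j\vee x)\xi_j .
\]
Then $\Delta(x)\in\Sy(U_j)$ and $\Delta(x)\perp\Q_{j-1}$. By Lemma~\ref{lem:R}(b), $\nf{\Theta}^2\le12\tau$. We impose the following linear conditions on $x\in V_j$:
\begin{itemize}
\item $x$ is orthogonal to $\xi_j$ and to the at most $48\tau$ right singular vectors of $\Theta$ with singular value above $1/2$;
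\item $\Delta(x)\perp\Q_j$, which amounts to at most $q$ conditions;
\item $x-\Theta x\in V_{j+1}$, which amounts to at most $m/5$ conditions.
\end{itemize}
They leave a subspace of dimension at least $m/2-48\tau-1\ge2m/5$. On it, $\Delta(x)\xi_j=x-\Theta x$ and $\nm{x-\Theta x}\ge\nm{x}/2$. Let $\mathcal Y\subseteq V_{j+1}$ be its image under $I-\Theta$. Let $g\sim N(0,P_{\mathcal Y}/m)$, and let $x$ be the preimage of $g$. Then $x$ is Gaussian with covariance $\preceq4P_{V_j}/m$. Put
\[
F=w_j\vee g-\Delta(x)\in\Sy(U_j).
\]
Since $g=\Delta(x)\xi_j$ is orthogonal to $\xi_j$, we have $F\xi_j=0$. Hence $F\xi_i=0$ for all $i\le j$. The matrix $\Pi=I-w_j\xi_j\T$ has norm at most $3$, and it satisfies $\Pi w_j=0$ and $\Pi F\Pi\T=F$. Therefore
\begin{equation}\label{eq:F}
F=\Pi\,R_j(w_j\vee x)\,\Pi\T .
\end{equation}

\emph{Step 3: the diagonal entry and the choice of $g$.} Put
\[
F'=P_{\mathcal Y}/m+R_{j+1}\big(gg\T-P_{\mathcal Y}/m\big)\in\Sy(U_{j+1}).
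\]
Then $gg\T-F'\perp\Q_j$, and $F'\xi_i=0$ for $i\le j$. Let $h\sim N(0,P_{V_{j+1}}/m)$ be independent of $g$. Each of
\[
\nm{F},\quad\nf{F}^2,\quad\nm{F'},\quad\nf{F'}^2,\quad\E_h\nm{R_{j+1}(g\vee h)},\quad\E_h\nf{R_{j+1}(g\vee h)}^2
\]
has expectation at most $C\ell/m$. For the first two, this follows from \eqref{eq:F}, (P3), and Jensen's inequality. For the other four it follows from Lemma~\ref{lem:R}(c), with a constant that does not involve $C_1$.

Next, $\inn{E_{j\bmod2},F}^2$ and $\inn{E_2,F'}^2$ have expectation at most $C$. Indeed, $\nf{E_i}\le\sqrt m$. By \eqref{eq:F} and Lemma~\ref{lem:R}(a), the first inner product is a linear function of $x$ of norm at most $C\sqrt m$. The second has mean at most $1/6$ in modulus and variance at most $2\nf{E_2}^2/m^2$.

Finally, $\nm{g}^2\ge1/4$ with probability at least $0.9$. By Markov's inequality, we can fix a value of $g$ with $\nm{g}^2\ge1/4$ for which each of the eight quantities is at most $20$ times the bound on its expectation.

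\emph{Step 4: the update.} Let $\alpha$ and $\beta$ be the entries of $J$ in positions $(j+1,j+1)$ and $(j,j+1)$. Terms with $\beta$ are omitted when $j=0$. For $s\in[0,3]$, put
\[
B(s)=B_j-s\beta F-s^2(\alpha-1)F' .
\]
Add $s\beta F$ to $E_{j\bmod2}$, and add $s^2(\alpha-1)F'$ to $E_2$. Both increments have spectral norm at most $C\lambda\ell/m\le1/12$.

Each increment vanishes on those eigenvectors of the receiving matrix whose eigenvalues exceed $1/12$ in modulus. For $F'$ this holds by the definition of $U_{j+1}$. For $F$ it holds by the definition of $U_j$, because $E_{j\bmod2}$ was not changed in stage $j$. So these eigenvalues are unchanged, and on the orthogonal complement the norm is at most $1/12+1/12$. The sum $\sum_i\nf{E_i}^2$ grows by at most $C(\lambda+\lambda^2\ell/m)\le C_2\lambda$. Hence (P2) holds for every $s\in[0,3]$, and in particular $\nm{B(s)-I}\le1/2$.

The continuous function $s^2g\T B(s)^{-1}g$ is zero at $s=0$ and at least $3/2$ at $s=3$. Choose $s$ at which it equals one, and set $w_{j+1}=sg$ and $B_{j+1}=B(s)$. Then (P3) holds by Step 3. Property (P1) holds because $F$ and $F'$ vanish on $\xi_1,\dots,\xi_j$. Since $w_{j+1}$ is orthogonal to these vectors, $W_{j+1}\T B_{j+1}^{-1}W_{j+1}=I$. Defining $G_{j+1}$ by \eqref{eq:form}, we obtain
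\[
G_{j+1}-G_j=s\beta\,\Delta(x)+s^2(\alpha-1)(gg\T-F'),
\]
which proves \eqref{eq:invisible}.
\end{proof}

\begin{proposition}\label{prop:det}
There is an absolute constant $c_2\in(0,1/2]$ with the following property. Let $0<\sigma\le1/4$ and $0<\varepsilon\le1/100$, and let $T$ be an integer with $\log^6m\le T\le c_2\Ncg/m$. Then no deterministic procedure with $qT$ measurements estimates $\val(G)$ to relative error $2\varepsilon$ for all $b\neq0$ and all $G\in\mathcal K(\sigma,2T)$.
\end{proposition}

\begin{proof}
Put $\theta=c_1m/(8T)$ and $\varphi=\sigma\sqrt{8/\theta}$. If $c_2$ is small enough, then $\theta\ge1$, $\varphi\le1$, and
\begin{equation}\label{eq:Tphi}
T\varphi=\frac{8T^{3/2}}{\sqrt{c_1}\,\kappa}\le\frac14\log\frac1\varepsilon .
\end{equation}
Let $J$ be the tridiagonal matrix of order $\ell=2T$ with off-diagonal entries $-\theta$ and diagonal $\theta\cosh\varphi\cdot(1,2,\dots,2)$. By diagonal dominance, $J\succeq\theta(\cosh\varphi-1)I\succeq4\sigma^2I$.

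Apply Proposition~\ref{prop:adv} with $\lambda=4\theta$. The matrix $B_j^{-1/2}W_j$ has orthonormal columns, so $G_j\succeq4\sigma^2B_j\succeq2\sigma^2I$. Also $G_j-B_j$ has rank at most $2T$. Hence $G_j\in\mathcal K(\sigma,2T)$.

The entries of $J_j^{-1}e_1$ are $\sinh((j+1-i)\varphi)/(\theta\sinh\varphi\cosh(j\varphi))$, $i=1,\dots,j$, as substitution shows. From $G_jB_j^{-1}W_j=W_jJ_j$ we thus get
\[
\val(G_j)=e_1\T J_j^{-1}e_1=\frac{\tanh(j\varphi)}{\theta\sinh\varphi}.
\]
By \eqref{eq:Tphi},
\[
\frac{\val(G_T)}{\val(G_{2T})}=1-\frac1{2\cosh^2(T\varphi)}\le1-\frac{\sqrt\varepsilon}2<1-4\varepsilon\le\frac{1-2\varepsilon}{1+2\varepsilon}.
\]
The procedure returns the same number on $G_T$ and on $G_{2T}$, and this number cannot be accurate for both.
\end{proof}

\section{Lower bound on the failure probability}

\subsection{A universal random matrix}
Any $t$ measurements of a positive semidefinite matrix can be reproduced by a positive semidefinite matrix of rank $O(\sqrt t)$ \cite{Bar}. Such matrices have about $m\sqrt t$ parameters, which is too many for our purpose. We use instead a sum of Wishart matrices of geometrically growing ranks. A summand of rank $r$ will have to behave atypically only on a subspace of dimension about $t/r$, up to logarithms. For $\Q\subseteq\Sy^m$, define the seminorm
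\[
|Z|_\Q=\min\{\nm{Z'}:\ Z'\in\Sy^m,\ Z-Z'\perp\Q\}.
\]

\begin{lemma}\label{lem:sweep}
Let $m\log^6m\le t\le m^2$. There is a random matrix $S\succeq0$, whose law depends only on $m$ and $t$, such that for every subspace $\Q\subseteq\Sy^m$ with $\dim\Q\le t$ and every $0\prec B\preceq I$,
\[
\prob\big(|S-B|_\Q\le1/32\big)\ge\exp(-Ct\log^4m).
\]
\end{lemma}

\begin{proof}
Let $p=\lceil\log_2m\rceil+2$ and $\eta=1/(100p)$. For $k=1,\dots,p$, put $\tau_k=2^{k-1}t/m$ and $r_k=\lceil C_0p^2\tau_k\rceil\le m^4$, where $C_0$ is a large absolute constant. Let $X_k\in\R^{m\times r_k}$ be independent matrices with independent $N(0,\eta)$ entries. Set
\[
S=\sum_{k=1}^pS_k,\qquad S_k=X_kX_k\T/r_k .
\]

Now fix $\Q$ and $B$. Apply Lemma~\ref{lem:R} with $U=\R^m$ and each $\tau_k$. Let $V_k$ be the intersection of the subspaces obtained for $\tau_k,\dots,\tau_p$, and let $V_0=\{0\}$. The codimension of $V_k$ is at most $2t/\tau_k$ for $k\geq1$, and $\tau_p>t$. Hence
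\[
V_0\subseteq V_1\subseteq\dots\subseteq V_p=\R^m,\qquad d_k:=m-\dim V_{k-1}\le4t/\tau_k .
\]
Let $P_k$ be the orthogonal projector onto $B^{-1/2}V_k$, and put $B_k=B^{1/2}(P_k-P_{k-1})B^{1/2}$. Then $B=\sum_kB_k$ and $0\preceq B_k\preceq I$. The range of $B_k$ lies in $V_k$ and has dimension $\dim V_k-\dim V_{k-1}$. So the subspace $U_k=V_k^\perp\oplus\operatorname{Range}(B_k)$ has dimension $d_k$, and
\[
\Sigma_k:=B_k+\eta P_{U_k^\perp}\preceq P_{V_k}.
\]

Fix $k$. Let $X'$ be an auxiliary matrix, independent of $X_k$, with $r_k$ independent $N(0,B_k)$ columns. The columns of $\hat X=P_{U_k^\perp}X_k+X'$ are independent $N(0,\Sigma_k)$ vectors. By Lemma~\ref{lem:R}(a) and (c),
\[
\E\,\big|\hat X\hat X\T/r_k-\Sigma_k\big|_\Q\le C(\tau_k+\sqrt{r_k\tau_k})/r_k\le\eta/8
\]
if $C_0$ is large. By Markov's inequality, with probability at least $1/2$ we have
\begin{equation}\label{eq:three}
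\big|\hat X\hat X\T/r_k-\Sigma_k\big|_\Q\le\eta,\qquad\nf{\hat X}^2\le8r_km,\qquad\nf{X'}^2\le8r_kd_k .
\end{equation}
Fix a value of $X'$, with columns in $U_k$, for which \eqref{eq:three} holds with probability at least $1/2$ over $P_{U_k^\perp}X_k$.

The remaining component $P_{U_k}X_k$ is independent of $P_{U_k^\perp}X_k$. In an orthonormal basis of $U_k$ it consists of $r_kd_k\le Cp^2t$ independent $N(0,\eta)$ coordinates. The probability that each of them is within $m^{-2}$ of the corresponding coordinate of $X'$ is at least
\[
\Big(\frac{2m^{-2}}{\sqrt{2\pi\eta}}\Big)^{r_kd_k}\exp\Big(-\frac{9r_kd_k}{\eta}\Big)\ge\exp(-Ct\log^3m).
\]
When this event and \eqref{eq:three} both occur, $\nf{X_k-\hat X}\le m^{-2}\sqrt{r_km}$. Hence $\nm{S_k-\hat X\hat X\T/r_k}\le7/m\le\eta$, and so $|S_k-B_k|_\Q\le3\eta$. The events for different $k$ are independent, and $3p\eta\le1/32$. The lemma follows.
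\end{proof}

We now apply the lemma repeatedly to the remaining error, with fresh randomness each time. This is reminiscent of the golfing scheme of Gross \cite{Gro}. A multiple of the identity is held back in each round to keep the next target positive definite.

\begin{theorem}\label{thm:universal}
Let $m\log^6m\le t\le m^2$ and $0<\delta<1$. There is a random matrix $H\succeq0$, whose law depends only on $m$, $t$, and $\delta$, with the following property. Let $\Q\subseteq\Sy^m$ be a subspace with $\dim\Q\le t$, and let $0\preceq H_0\preceq mI$ have at most $t/m$ eigenvalues outside $[1/4,2]$. Then
\[
\prob\big(\nf{P_\Q(H-H_0)}\le\delta\big)\ge\exp\big(-Ct\log^4m\,\log(m/\delta)\big).
\]
\end{theorem}

\begin{proof}
By the spectral theorem, $H_0=Y_0D_0Y_0\T$, where $I/4\preceq D_0\preceq2I$, $\nm{Y_0}\le\sqrt m$, and $Y_0-I$ has rank at most $t/m$. The matrix $Y_0-I$ is a product of two factors, each having at most $t$ entries, of modulus at most $\sqrt m$. Rounding these entries yields a fixed set $\mathcal N$ of at most $(m/\delta)^{Ct}$ matrices such that every possible $Y_0$ is within spectral distance $\delta/(12m)$ of $\mathcal N$.

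Let $Y$ be uniform on $\mathcal N$. Let $S^{(0)},S^{(1)},\dots$ be independent copies of the matrix in Lemma~\ref{lem:sweep}, also independent of $Y$. Set
\[
H=YSY\T,\qquad S=2\sum_{k=0}^{\nu-1}8^{-k}S^{(k)},\qquad\nu=\lceil\log_8(16m^{3/2}/\delta)\rceil .
\]
With probability at least $1/|\mathcal N|$ we have $\nm{Y-Y_0}\le\delta/(12m)$. Condition on such a $Y$. Then $\nm{Y}\le2\sqrt m$ and $\nf{YD_0Y\T-H_0}\le\delta/2$. Put $\Q'=Y\T\Q Y$.

Suppose that $I/4\preceq D_k\preceq2I$ has been determined from $S^{(0)},\dots,S^{(k-1)}$. Apply Lemma~\ref{lem:sweep} to $\Q'$ and $B=(D_k-I/8)/2$. With conditional probability at least $\exp(-Ct\log^4m)$, there is a symmetric $E$ with $\nm{E}\le1/32$ and $S^{(k)}-B-E\perp\Q'$. Take the one of least Frobenius norm, and put $D_{k+1}=I-16E$. Then $I/4\preceq D_{k+1}\preceq2I$ and
\[
D_k-2S^{(k)}-D_{k+1}/8\perp\Q' .
\]
If this succeeds for all $k<\nu$, then $D_0-S-8^{-\nu}D_\nu\perp\Q'$. Consequently,
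\[
\nf{P_\Q(YD_0Y\T-H)}\le8^{-\nu}\nf{YD_\nu Y\T}\le8^{-\nu}\cdot8m^{3/2}\le\delta/2 .
\]
Multiplying the probabilities completes the proof.
\end{proof}

\subsection{From high confidence to certainty}
The following theorem is the link between randomized solvers and Section 3.

\begin{theorem}\label{thm:derand}
Let $0<\sigma\le1/4$ and $0<\varepsilon\le1/100$, and let $T$ be an integer with $\log^6m\le T\le m/2$. Suppose that a solver with budget $N=qT$ has failure probability $\rho\le\exp(-C_3mT\Lambda^5)$ on $\mathcal G(\sigma)$, where $C_3$ is a sufficiently large absolute constant. Then there is a deterministic procedure with $N$ measurements that estimates $\val(G)$ to relative error $2\varepsilon$ for all $b\ne0$ and all $G\in\mathcal K(\sigma,2T)$.
\end{theorem}

\begin{proof}
Fix $b$. Let $\Sy_0$ be the space of symmetric matrices with zero diagonal, and note that $N\le\dim\Sy_0\le m^2/2$. The diagonal of $G$ is known. After orthogonalizing the measurements and replacing redundant ones, we may therefore assume that the solver uses exactly $N$ matrices $M_1,\dots,M_N$, which are orthonormal in $\Sy_0$ for every sequence of answers.

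\emph{Step 1: fixing the seed.} Put $t=2mT$ and $\delta=\varepsilon\sigma^4/(10m^2)$, and let $H$ be given by Theorem~\ref{thm:universal}. Let $\hat G$ be the matrix $H$ with its diagonal replaced by ones. Let $Z$ be an independent centered Gaussian element of $\Sy_0$ with variance $\delta^2$ in every unit direction, and set $G'=\hat G+Z$. By Fubini's theorem, we can fix the seed so that $\prob(G'\in\mathcal B)\le\rho$, where $\mathcal B$ is the set of matrices in $\mathcal G(\sigma)$ on which the solver fails. Now $M_s$ is a function of the answers $z_1,\dots,z_{s-1}$, and the output is a function $y(z)$ of $z\in\R^N$.

Let $\phi$ be the $N(0,\delta^2)$ density. Given $H$ and the earlier answers on $G'$, the variable $\inn{M_s,Z}$ has density $\phi$, by orthonormality. The component $Z^\perp$ of $Z$ orthogonal to $M_1,\dots,M_N$ remains centered Gaussian with variance $\delta^2$ in each remaining direction. For every $z\in\R^N$, define
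\[
\psi(z)=\E_H\Big[\prod_{s=1}^N\phi\big(z_s-\inn{M_s,H}\big)\cdot\prob_{Z^\perp}\Big(\hat G+\sum_s\big(z_s-\inn{M_s,H}\big)M_s+Z^\perp\in\mathcal B\Big)\Big].
\]
Then $\int\psi=\prob(G'\in\mathcal B)\le\rho$. Let $\psi_s(z_1,\dots,z_s)$ be the integral of $\psi$ over the last $N-s$ variables.

\emph{Step 2: the deterministic procedure.} On input $G$, we simulate the solver with slightly altered answers. At step $s$, we measure $\inn{M_s,G}$ and pass to the solver a number $z_s$ with
\[
0\le z_s-\inn{M_s,G}\le\delta,\qquad\psi_s(z_1,\dots,z_s)\le\psi_{s-1}(z_1,\dots,z_{s-1})/\delta .
\]
Such a number exists because $\psi_{s-1}=\int\psi_s\,dz_s$, and we fix any rule for choosing it. At the end we return $b\T y(z)$. By construction,
\begin{equation}\label{eq:upper}
\psi(z)\le\rho\,\delta^{-N}.
\end{equation}

\emph{Step 3: correctness.} Let $G\in\mathcal K(\sigma,2T)$, and let $z$ and $M_1,\dots,M_N$ be produced on input $G$. Suppose that the returned number has relative error greater than $2\varepsilon$. Let $\Q$ be spanned by the $M_s$, the diagonal matrices, and the matrices $y\s\vee u$ with $u\in\R^m$, where $y\s=G^{-1}b$. This space is not random, and $\dim\Q\le N+2m\le t$. Theorem~\ref{thm:universal} applies to $H_0=G-2\sigma^2I$. It shows that
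\begin{equation}\label{eq:close}
\nf{P_\Q(H-H_0)}\le\delta
\end{equation}
with probability at least $p_0=\exp(-CmT\Lambda^5)$.

Fix an $H$ satisfying \eqref{eq:close}. Then $|z_s-\inn{M_s,H}|\le2\delta$ for all $s$. Since $\Q$ contains the diagonal matrices, $\nf{\hat G-H-2\sigma^2I}\le\delta$. With probability at least $1/2$ we also have $\nf{Z^\perp}\le m\delta$. In that case the matrix
\[
\tilde G=\hat G+\sum_s\big(z_s-\inn{M_s,H}\big)M_s+Z^\perp
\]
satisfies $\nf{\tilde G-\hat G}\le3m\delta$. It follows that
\[
\tilde G\succeq(2\sigma^2-4m\delta)I\succeq\sigma^2I,\qquad\nf{P_\Q(\tilde G-G)}\le5m\delta .
\]
In particular $\tilde G\in\mathcal G(\sigma)$. Since $\Q$ contains every $y\s\vee u$, we have $\nm{(\tilde G-G)y\s}\le5m\delta\nm{y\s}$. Therefore
\[
|\val(\tilde G)-\val(G)|=|b\T\tilde G^{-1}(\tilde G-G)y\s|\le\frac{5m\delta}{\sigma^4}\nm{b}^2\le\frac\varepsilon2\val(G).
\]

On input $\tilde G$ the solver receives exactly the answers $z$, so it returns $y(z)$. If it did not fail, then \eqref{eq:value} would give $|b\T y(z)-\val(G)|\le2\varepsilon\val(G)$, contrary to our assumption. Thus $\tilde G\in\mathcal B$. As $\phi(2\delta)\ge e^{-3}/\delta$, we conclude that
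\[
\psi(z)\ge\tfrac12\,p_0\,e^{-3N}\delta^{-N}.
\]
For large $C_3$ this contradicts \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $T=\max\{\lceil\log^6m\rceil,\lceil N/q\rceil\}$. Since $\Ncg\ge m^{4/3}$, we have $T\le c_2\Ncg/m\le m/2$ when $c$ is small and $m$ is large. By Proposition~\ref{prop:det} and Theorem~\ref{thm:derand}, every solver with budget $qT\ge N$ has failure probability greater than $\exp(-C_3mT\Lambda^5)$. Finally, $mT\le C(N+m\log^6m)$.
\end{proof}

\subsection{The complexity at a given confidence level}
It remains to treat moderate values of $\rho$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For fixed $\sigma$ and $\varepsilon$, we have $\kappa^2=O(m)$, $\Lambda=O(\log m)$, and $\Ncg=\Theta(m^{4/3})$. The upper bound follows from Theorem~\ref{thm:mix} and Theorem~\ref{thm:main}(iii). The lower bound follows from Theorem~\ref{thm:main}(ii) once we know that $N(\rho)>m/2-1$.

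To prove this, suppose that $N\le m/2-1$ and fix the seed. Take $b=e_1$ and $G=I+e_1\vee u$, where $u\sim N(0,(I-e_1e_1\T)/(16m))$. If $\nm{u}\le1/2$, then $G\in\mathcal G(\sigma)$ and $y\s=(e_1-u)/(1-\nm{u}^2)$. In that case an output that does not fail is within Euclidean distance $2\varepsilon$ of $y\s$.

The measurements are affine functions of $u$. Given their values, the unmeasured component $u'$ of $u$ is centered Gaussian, with variance $1/(16m)$ in each direction of a subspace of dimension at least $m/2$. The reflection $u\mapsto u-2u'$ thus preserves the law of $u$, its norm, and the output. With probability at least $1/2$ we have $\nm{u}\le1/2$ and $\nm{u'}\ge1/8$. The solutions for $u$ and $u-2u'$ then differ by at least $1/4>4\varepsilon$, so the solver fails on one of the two. Averaging over the seed, its failure probability is at least $1/4$.
\end{proof}

\begin{remark}
The corollary also prices a single greedy step. Fix $\sigma=1/4$, a constant $\vartheta\in(0,1]$, and $h\in[4,\infty]$. Suppose that a projection step uses at most $n_0$ measurements. Suppose also that, with conditional probability at least $1-e^{-h}$, its working equation satisfies \eqref{eq:greedy} with the right-hand side multiplied by $\vartheta$. Then $g=\Theta(m)$ such successes give accuracy $1/100$, and $2g$ steps contain $g$ successes except with probability at most $2^{2g}e^{-hg}\le e^{-hg/2}$. Hence
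\[
n_0\ge c_\vartheta\min\{h/\log^{11}m,\ m^{1/3}\},
\]
where $c_\vartheta>0$ depends only on $\vartheta$. Conversely, for finite $h$, taking the best of $O(h)$ Gaussian combinations of the rows achieves this reliability for a suitable absolute $\vartheta$, by the proof of Theorem~\ref{thm:mix}. The guarantee of \cite{SHZX} is the case $h=\infty$.
\end{remark}

\section{Concluding remarks}

In this paper, we determined the smallest failure probability attainable with $N$ linear measurements of the Gram matrix, up to logarithmic factors in the exponent. The result applies to systems with linearly independent unit rows, and to budgets between the costs of accelerated RK and of CG. In this range, mixing the rows gives essentially the best exponent that any solver in the model can have.

Several questions remain. The powers of the logarithms are unlikely to be optimal. Theorem~\ref{thm:main} gives no matching bounds for budgets below $m\Lambda^2/\sigma$. Repeating rows transfers the lower bound to overdetermined systems, with the rank in place of $m$, but we do not know the sharp tradeoff when there are many more equations than unknowns. Finally, our lower bounds count measurements and not arithmetic operations. It would be interesting to know whether direct access to the entries of $A$ makes certainty cheaper.

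\end{document}
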